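# Two-Layer ReLU and Gated ReLU Networks: A Short Proof of Equivalence and a Sharp Cone Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the approximation theorem of Mishkin, Sahiner and Pilanci, which compares the convex training problems for two-layer ReLU and gated ReLU networks. The lower bound follows because the non-singular activation cones cover the whole space, so the structure of singular cones never has to be analyzed. The upper bound follows by writing each gated neuron as $v-w$ with $v+w$ as short as possible. The argument applies to arbitrary data, losses and regularization strengths, and gives exact equivalence when there is no regularization. It also lowers the coefficient in the error term from $2\kappa$ to $\sqrt{1+\kappa^2}-1$, which we show is optimal.

## 1. Introduction

Training a sufficiently wide two-layer ReLU network with weight decay is equivalent to a convex program with cone constraints (Pilanci & Ergen, 2020). Dropping the constraints leaves a group lasso problem, which is much easier to solve. Mishkin, Sahiner and Pilanci (2022), henceforth MSP, quantify what this relaxation loses. Their main approximation result [MSP, Theorem 3.7] bounds the gap between the two optimal values using the condition number of a submatrix of the data. Without regularization, the gap is zero.

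Most of the original proof concerns *singular* cones, which lie in proper subspaces. MSP show that each one is contained in a non-singular cone. This step introduces minimal index sets and takes four lemmas, including an induction over sign assignments, followed by the construction of an interior point [MSP, Lemmas B.1 and B.4–B.6, Proposition 3.2]. A separate argument bounds the cost of restoring the constraints, using a relaxed cone program, its KKT conditions and a pseudo-inverse [MSP, Proposition 3.6].

This paper moves individual neurons instead of whole cones. A ReLU neuron has the same output in every cone that contains it, so we only need each *point* to lie in a non-singular cone. That takes three sentences to prove. For the second step, we treat the two halves of a decomposition symmetrically, which reduces the estimate to one equality of norms and the parallelogram law.

Our contributions are:

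- A proof of [MSP, Theorem 3.7] at full strength from two elementary propositions. It uses no result of MSP and no duality, multipliers, relative interiors or induction.
- A smaller error term, produced by the same argument, and a four-point dataset on which it is attained.

### 1.1 Related Work

**Convex Neural Networks:** The constrained program is due to Pilanci & Ergen (2020), and gated ReLUs to Fiat et al. (2019). The cone decomposition is due to MSP. We keep their outer plan of merging neurons for one inequality and splitting neurons for the other. Dwaraknath et al. (2023) apply the decomposition in a study of the neural tangent kernel. Kim & Pilanci (2024) bound its cost by $O(\sqrt{\log n})$ for Gaussian data with $n\asymp d$ and randomly sampled cones. For arbitrary data, the proof of MSP is the only earlier one we know.

**Hyperplane Arrangements:** It is folklore that the closed regions of an arrangement cover the space; see Stanley (2007) for background. Our observation is that this fact can replace the whole analysis of singular cones.

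**Error Bounds and Ordered Spaces:** Estimating a nearest point of a polyhedron through its active constraints is the standard approach to the error bound of Hoffman (1952); see Peña et al. (2019). The proof of [MSP, Proposition 3.6] applies this idea to $w$ in a decomposition $u=v-w$, and is the closest predecessor of our Proposition 3.2. We apply it to $v+w$. This vector dominates both $u$ and $-u$ in the order defined by the cone, and norm bounds for such vectors are studied under the name *conormality* (see Messerschmidt, 2014).

## 2. Convex Reformulations

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $y\in\mathbb R^n$. We assume $X\neq0$, since otherwise every model predicts zero. Unmarked norms are Euclidean. The activation patterns and their cones are

$$
\mathcal D_X=\{\operatorname{diag}(\mathbb 1(Xg\ge 0)):g\in\mathbb R^d\},\qquad
\mathcal K_i=\{v:(2D_i-I)Xv\succeq0\}\quad\text{for }D_i\in\mathcal D_X .
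$$

There are finitely many cones, each is closed and convex, and every vector lies in the cone of its own pattern. By definition,

$$
D_iXv=(Xv)_+\qquad\text{for all }v\in\mathcal K_i. \tag{1}
$$

The set $\mathcal K_i-\mathcal K_i$ is the linear span of $\mathcal K_i$. A cone and its pattern are *non-singular* if this span is $\mathbb R^d$, and *singular* otherwise. We write $\mathcal S(\tilde{\mathcal D})$ for the singular patterns in a set $\tilde{\mathcal D}\subseteq\mathcal D_X$.

Fix a loss $\mathcal L$ and $\lambda\ge0$. The ReLU problem (C-ReLU) with patterns $\tilde{\mathcal D}$ is

$$
\min_{v_i,w_i\in\mathcal K_i}\ \mathcal L\Big(\sum_{D_i\in\tilde{\mathcal D}}D_iX(v_i-w_i),\,y\Big)+\lambda\sum_{D_i\in\tilde{\mathcal D}}\big(\|v_i\|+\|w_i\|\big),
$$

and it is called *full* if $\tilde{\mathcal D}=\mathcal D_X$. The gated ReLU problem (C-GReLU) is

$$
\min_{u_i\in\mathbb R^d}\ \mathcal L\Big(\sum_{D_i\in\tilde{\mathcal D}}D_iXu_i,\,y\Big)+\lambda\sum_{D_i\in\tilde{\mathcal D}}\|u_i\| .
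$$

In both problems, we call the first argument of $\mathcal L$ the *prediction* and the sum multiplying $\lambda$ the *total norm*. Optimal values are understood as infima. We assume nothing about $\mathcal L$.

## 3. Equivalence of the Two Models

We first handle singular cones, then bound the cost of a cone decomposition, and then combine the two results. Appendix A contains the complete proof of the main theorem. Appendix B proves the supplementary statements of Section 3.2.

**Proposition 3.1.** *Every point of $\mathbb R^d$ lies in a non-singular cone.*

By (1), any ReLU neuron can therefore be given a non-singular pattern without changing its weights or its output.

### 3.1 Approximation by Symmetric Cone Decompositions

In the other direction, a gated neuron must be split into two ReLU neurons. Let $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$ be the largest and smallest non-zero singular values of $A$, and let $\kappa(A)$ be their ratio. Write $X_{\mathcal J}$ for the submatrix with rows indexed by $\mathcal J$, and set

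$$
\kappa_X=\max\{\kappa(X_{\mathcal J}):\ \emptyset\ne\mathcal J\subseteq[n],\ X_{\mathcal J}\text{ has linearly independent rows}\}.
$$

**Proposition 3.2.** *Let $\mathcal K_i$ be non-singular. Every $u\in\mathbb R^d$ can be written as $u=v-w$ with $v,w\in\mathcal K_i$ and*

$$
\|v\|+\|w\|\le\sqrt{1+\kappa_X^2}\;\|u\| .
$$

The two propositions give the two sides of the main theorem.

**Theorem 3.3.** *Let $\lambda\ge0$. Denote by $p^*$ the optimal value of the full C-ReLU problem, and by $d^*$ that of C-GReLU with patterns $\mathcal D_X\setminus\mathcal S(\mathcal D_X)$. For every minimizer $u^*$ of the latter problem,*

$$
d^*\ \le\ p^*\ \le\ d^*+\lambda\Big(\sqrt{1+\kappa_X^2}-1\Big)\sum_i\|u_i^*\| . \tag{2}
$$

*Moreover, the two problems have the same set of achievable predictions. In particular, $p^*=d^*$ when $\lambda=0$, whether or not minimizers exist.*

The statement of [MSP, Theorem 3.7] is (2) with $\sqrt{1+\kappa_X^2}-1$ replaced by $2\kappa(\tilde X_{\mathcal J})$ for some $\mathcal J\subseteq[n]$, where $\tilde X=(2D-I)X$ for a pattern $D$. To recover it, take $\mathcal J$ attaining $\kappa_X$. Changing the signs of rows preserves singular values, so for every $D$,

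$$
\sqrt{1+\kappa_X^2}-1\ \le\ \kappa_X\ =\ \kappa(\tilde X_{\mathcal J}).
$$

### 3.2 Sharpness and Sub-Sampled Problems

No smaller function of $\kappa_X$ can serve as the coefficient in (2).

**Proposition 3.4.** *Let $k\ge1$, $0<\lambda\le1$ and $\mathcal L(\hat y,y)=\|\hat y-y\|_1$. There are $X\in\mathbb R^{4\times2}$, $y\in\mathbb R^4$ and a minimizer $u^*$ such that*

$$
\kappa_X=k,\qquad \sum_i\|u_i^*\|=1,\qquad d^*=\lambda,\qquad p^*=\lambda\sqrt{1+k^2}.
$$

The proof of Theorem 3.3 also shows when singular patterns can be removed from C-ReLU itself.

**Corollary 3.5.** *Suppose that the non-singular cones of $\tilde{\mathcal D}\subseteq\mathcal D_X$ cover its singular cones, as they do when $\tilde{\mathcal D}=\mathcal D_X$. Then, for every $\lambda\ge0$, removing $\mathcal S(\tilde{\mathcal D})$ leaves the optimal value of C-ReLU unchanged, and Theorem 3.3 holds with $\tilde{\mathcal D}$ in place of $\mathcal D_X$.*

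This recovers [MSP, Theorem 3.3] for the full problem, which is the case used in their approximation theorem. That result is stated for arbitrary $\tilde{\mathcal D}$, but Example B.1 shows that some hypothesis on $\tilde{\mathcal D}$ is needed.

## 4. Conclusion

The comparison between ReLU and gated ReLU training rests on two facts: the non-singular cones cover the space, and the shortest sum $v+w$ lies in the span of the tight rows. Together they give the optimal bound in terms of $\kappa_X$. A better guarantee must use further information about the problem, as Kim & Pilanci (2024) do for Gaussian data.

## A. Equivalence of the Two Models: Proofs

**Proof of Proposition 3.1.** The set of points lying in no non-singular cone is open, because the cones are closed and finite in number. It is covered by the singular cones, hence by finitely many proper subspaces. An open set of measure zero is empty. ∎

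**Proof of Proposition 3.2.** Since $\mathcal K_i$ is closed and non-singular, the decompositions $u=v-w$ with $v,w\in\mathcal K_i$ form a non-empty closed set. Choose one for which $z=v+w=u+2w$ is shortest. Call a row $x_j$ *tight* if $\langle x_j,v\rangle=0$ or $\langle x_j,w\rangle=0$. In either case,

$$
|\langle x_j,z\rangle|=|\langle x_j,u\rangle|. \tag{3}
$$

Let $h$ be orthogonal to all tight rows. For small $|t|$, the pair $(v+th,\,w+th)$ is again a decomposition, because the constraints from tight rows are unaffected and all others are strict. Thus $\|z+2th\|$ has a local minimum at $t=0$, which gives $z\perp h$. Hence $z$ lies in the span of the tight rows.

If $z\ne0$, choose tight rows $X_{\mathcal J}$ forming a basis of this span. Since $z$ is in the row space of $X_{\mathcal J}$, equation (3) gives

$$
\sigma_{\min}(X_{\mathcal J})\|z\|\le\|X_{\mathcal J}z\|=\|X_{\mathcal J}u\|\le\sigma_{\max}(X_{\mathcal J})\|u\| .
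$$

So $\|z\|\le\kappa_X\|u\|$, and this also holds if $z=0$. By the parallelogram law,

$$
(\|v\|+\|w\|)^2\le2\|v\|^2+2\|w\|^2=\|u\|^2+\|z\|^2\le(1+\kappa_X^2)\|u\|^2 .\qquad∎
$$

**Proof of Theorem 3.3.** Let $(v,w)$ be feasible for the full C-ReLU problem. By Proposition 3.1, we can assign each $v_i$ and each $w_i$ to a non-singular cone containing it. Let $v'_\ell$ and $w'_\ell$ be the sums of the $v_i$ and of the $w_i$ assigned to $\mathcal K_\ell$, and put $u_\ell=v'_\ell-w'_\ell$. By (1) and the triangle inequality,

$$
\sum_\ell D_\ell Xu_\ell=\sum_i\big[(Xv_i)_+-(Xw_i)_+\big]=\sum_iD_iX(v_i-w_i),
\qquad
\sum_\ell\|u_\ell\|\le\sum_i\big(\|v_i\|+\|w_i\|\big).
$$

The prediction is unchanged and the total norm has not increased. Hence $d^*\le p^*$.

Conversely, let $u$ be any point of the C-GReLU problem. Split each $u_i$ by Proposition 3.2, and set $v_i=w_i=0$ for the singular patterns. This gives a feasible point of the full C-ReLU problem with the same prediction and with total norm at most $\sqrt{1+\kappa_X^2}\sum_i\|u_i\|$. Taking $u=u^*$ gives the upper bound in (2). Both constructions preserve predictions, which proves the last claim. ∎

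## B. Sharpness and Sub-Sampled Problems: Proofs

**Proof of Proposition 3.4.** Put $a=(1,k)$, $b=(-1,k)$ and $s=\sqrt{1+k^2}$. Let $X$ have rows $a,-a,b,-b$, and set

$$
y=(k,0,0,-k),\qquad r=(1,1,-1,-1),\qquad\text{so that }\langle r,y\rangle=2k.
$$

Any two independent rows satisfy $X_{\mathcal J}^\top X_{\mathcal J}=\operatorname{diag}(2,2k^2)$, so $\kappa_X=k$.

Suppose that a model with prediction $\hat y$ and total norm $N$ satisfies $\langle r,\hat y\rangle\le2kN/c$ for some $c\in[1,s]$. Since $\|r\|_\infty=1$ and $\lambda c\le2k$, its objective is

$$
\|\hat y-y\|_1+\lambda N\ \ge\ \frac{\lambda c}{2k}\langle r,y-\hat y\rangle+\lambda N\ \ge\ \lambda c. \tag{4}
$$

*Gated models.* A non-singular pattern $D$ activates exactly one of $\pm a$ and exactly one of $\pm b$, since otherwise its cone lies in $a^\perp$ or $b^\perp$. Thus $X^\top Dr=\pm a\pm b$ has norm at most $2k$, and (4) applies with $c=1$. The gate $(1,0)$ gives the non-singular pattern $\operatorname{diag}(1,0,0,1)$, and with this pattern the single neuron $(0,1)$ predicts $y$ exactly. This model is therefore a minimizer, its total norm is $1$, and $d^*=\lambda$.

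*ReLU models.* For $v=(\alpha,\beta)$, put $\mu=\min\{|\alpha|,k|\beta|\}$. Then $\|v\|^2\ge\mu^2(1+k^{-2})$, so

$$
|\langle r,(Xv)_+\rangle|=\big|\,|k\beta+\alpha|-|k\beta-\alpha|\,\big|=2\mu\le 2k\|v\|/s .
$$

Hence (4) applies with $c=s$ to every feasible point of C-ReLU, and $p^*\ge\lambda s$. Theorem 3.3 gives $p^*\le\lambda s$. ∎

**Proof of Corollary 3.5.** The hypothesis replaces Proposition 3.1 in the proof of Theorem 3.3, which is otherwise unchanged. In that proof, $v'_\ell$ and $w'_\ell$ lie in $\mathcal K_\ell$, because convex cones are closed under addition. So $(v',w')$ is feasible for C-ReLU with patterns $\tilde{\mathcal D}\setminus\mathcal S(\tilde{\mathcal D})$. It has the same prediction as $(v,w)$ and no larger total norm, so removing the singular patterns cannot raise the optimal value. It cannot lower the value either, since it amounts to fixing some variables at zero. ∎

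**Example B.1.** Let $X$ have rows $(1,0)$, $(-1,0)$, $(0,1)$. Take $y=(0,0,1)$, $\lambda=0$ and $\mathcal L(\hat y,y)=\|\hat y-y\|^2$. The gates $(0,1)$ and $(1,-1)$ generate $\tilde{\mathcal D}=\{I,\operatorname{diag}(1,0,0)\}$. The cone of $I$ is the ray through $(0,1)$, so it is singular, while the other cone is a quadrant. The neuron $(0,1)$ fits $y$ exactly, so C-ReLU with $\tilde{\mathcal D}$ has value $0$. Once $I$ is removed, every prediction has third coordinate zero and the value is $1$. Thus the hypothesis of Corollary 3.5 cannot be dropped.
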